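# Negativity asymptotics for invariant states of linear quantum stochastic systems under Weyl variations of the potential energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with the sign of the Wigner quasi-probability density for the invariant state of a weakly anharmonic open quantum system. The nominal system is a multimode open quantum harmonic oscillator with a Hurwitz dynamics matrix. It is coupled linearly to vacuum bosonic fields, a setting which covers thermal damping at any temperature. Its potential energy acquires a Weyl variation $\epsilon\phi(q)$, where the Fourier transform of $\phi$ is a finite measure with a finite first moment. For several classes of $\phi$, we prove that the invariant density takes negative values for all sufficiently small $\epsilon\ne0$, and we find the logarithmic asymptotics of its negative volume. For nonzero finite sums of Gaussian-shaped wells and bumps, this volume is $|\epsilon|^{1+\nu+o(1)}$, with $\nu$ given explicitly by their widths and the conditional covariance of the momenta in the nominal state. A law of the same form holds for almost every variation (in the sense of prevalence) in a Gaussian-weighted $L^2$ class and, with $\nu=0$, for every nonzero compactly supported $\phi$. For nonconstant trigonometric polynomials, the volume is $\exp(-(c+o(1))\ln^2|\epsilon|)$ with an explicit $c>0$, and the change of sign is described by the deformed exponential function.

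**Keywords:** open quantum harmonic oscillator, Weyl variation, invariant state, Wigner negativity, deformed exponential function.

**MSC codes.** Primary: 81S30, 81S22, 81S25; secondary: 81Q15, 35Q40, 35B40.

## 1. Introduction

The state of a quantum system with continuous variables can be represented on the classical phase space by its Wigner quasi-probability density function (QPDF). Negative values of this function are a resource for quantum information processing, because circuits whose states, operations and measurements all have nonnegative Wigner functions admit efficient classical sampling [1]. For pure states, Hudson's theorem [2] says that the QPDF is nonnegative only in the Gaussian case. Mixed non-Gaussian states may or may not have negative values.

Mixed states arise, in particular, when a state is prepared as the long-run limit of dissipative dynamics governed by a quantum stochastic differential equation (QSDE) [3]. A stable open quantum harmonic oscillator (OQHO) has a Gaussian invariant state, so negativity requires a nonlinearity. Vladimirov, Petersen and James [4], building on [5], represented such nonlinearities by Weyl variations of the energy operators and computed the first-order correction to the invariant QPDF. They illustrated it by adding a Gaussian-shaped well to a quadratic potential, and noted that the position marginal remains nonnegative. We ask whether the *joint* QPDF remains nonnegative when the well is shallow enough and, if not, how its negative part depends on the depth and shape of the well.

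The first-order correction does not answer this by itself. A translated Gaussian density is positive, although its first-order expansion in the translation is negative on a half-space. There are also reasons to expect a threshold. Diffusion can remove all negativity from a linear open system in finite time [6]. The driven Kerr oscillator with linear loss has a positive invariant QPDF [7]. For a van der Pol oscillator with a point defect, a threshold in the defect strength was obtained in [8] by Fock space truncation and numerical computation.

The closest rigorous results concern the Wigner–Fokker–Planck equation with a perturbed harmonic potential [9, 10]. For small smooth perturbations, [10] constructs a unique stationary solution at a distance $O(|\epsilon|)$ from the Gaussian one. This bounds the negative part from above but leaves the sign undecided. Small residual negative regions were seen numerically for a driven damped Duffing oscillator in [11], where their stabilization at nonzero temperatures is raised as a possibility. Negativity far in the tails is also known for Gaussian states subjected to a cubic gate, whose QPDF is expressed through the Airy function [12]. Those states are prepared by a single unitary operation, whereas no such formula is available for the invariant states considered here. For the latter, we are not aware of an earlier lower bound on the negativity.

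In the present paper, the nominal OQHO is assumed only to have a Hurwitz dynamics matrix. The coupling remains linear, and the Fourier transform $\Psi$ of the variation $\phi$ has a finite first moment. Let $\Sigma$ be the conditional covariance matrix of the momenta given the positions under the nominal invariant QPDF. Let $\mathcal N(\epsilon)$ be the integral of the negative part of the exact perturbed invariant QPDF. We prove the following as $\epsilon\to0$.

| Variation $\phi$ | $\ln\mathcal N(\epsilon)$ is asymptotic to |
|---|---|
| finite sum of distinct Gaussian wells and bumps with width matrices $\Lambda_k$ | $\big(1+4\min_k\lambda_{\min}(\Lambda_k\Sigma)\big)\ln\lvert\epsilon\rvert$ |
| almost every $\Psi$ in the class $L^2(e^{\theta\lvert w\rvert^2}dw)$ of [4] | $\big(1+4\theta\lambda_{\min}(\Sigma)\big)\ln\lvert\epsilon\rvert$ |
| nonzero and compactly supported | $\ln\lvert\epsilon\rvert$ |
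| nonconstant trigonometric polynomial with wave vectors $w$ | $-2\ln^2\lvert\epsilon\rvert\,/\max_w w^T\Sigma^{-1}w$ |

For these classes there is thus no threshold, however strong the noise. For every $\phi$ which does not extend to an entire function, the third law holds at least along a sequence $\epsilon\to0$. We do not settle the case of an arbitrary nonconstant $\phi$.

The proofs use exponential tilting, a standard device of large deviations theory. For the power laws, we locate a region where the first-order correction dominates both the Gaussian density and the sum of all higher-order terms. We then show that the correction oscillates there, by a comparison in the spirit of the theory of analytic characteristic functions [13]. For trigonometric potentials, all orders contribute and have to be summed.

Section 2 specifies the systems under study, and Section 3 gives their phase-space dynamics. Section 4 obtains weighted norm bounds for the perturbation series. Section 5 studies the sign of the first-order correction. Section 6 proves the power law under an explicit condition, which Section 7 verifies. Section 8 treats trigonometric potentials. Section 9 gives examples, and Section 10 makes concluding remarks.

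## 2. Open quantum harmonic oscillator with a perturbed potential energy

Consider a system with $d$ positions $q$ and $d$ momenta $p$, which form a vector $X$ of dimension $n=2d$:
$$
X=\begin{bmatrix}q\\p\end{bmatrix},\qquad [X,X^T]=2i\Theta,\qquad \Theta=\frac12\begin{bmatrix}0&I_d\\-I_d&0\end{bmatrix}.
$$
It is driven by an even number $m$ of quantum Wiener processes $W$ in the vacuum state, with the Ito matrix $I_m+iJ$, where $J$ is the standard symplectic matrix. The Hamiltonian and the vector of coupling operators are
$$
h_0^\epsilon=\tfrac12X^TRX+\epsilon\phi(q),\qquad h=MX, \tag{1}
$$
with $R=R^T\in\mathbb R^{n\times n}$, $M\in\mathbb R^{m\times n}$ and $\epsilon\in\mathbb R$. The Weyl variation is
$$
\phi(q)=\int_{\mathbb R^d}e^{iw^Tq}\,\Psi(dw),\qquad \int_{\mathbb R^d}(1+|w|)\,|\Psi|(dw)<+\infty. \tag{2}
$$
Here, $\Psi$ is a complex measure with $\Psi(-S)=\overline{\Psi(S)}$ for Borel sets $S$, so that $\phi$ is real. When $\Psi$ has a density, it is the strength function of [4] and is denoted by the same letter. The corresponding QSDE is
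$$
dX=\Big(AX-\epsilon\begin{bmatrix}0\\\phi'(q)\end{bmatrix}\Big)dt+B\,dW,\qquad A=2\Theta(R+M^TJM),\qquad B=2\Theta M^T. \tag{3}
$$
**Throughout the paper, $A$ is Hurwitz and (2) holds.**

For $\epsilon=0$, the invariant QPDF is the zero-mean Gaussian density whose covariance matrix $P$ solves $AP+PA^T+BB^T=0$ and satisfies $P+i\Theta\succcurlyeq0$; see [4, Section 4]. If $Pu=0$ for a real vector $u$, this inequality gives $(P+i\Theta)u=0$, whence $u=0$. Therefore, $P\succ0$, and the pair $(A,B)$ is controllable. In terms of the $(d\times d)$-blocks of $P$, put
$$
\Sigma:=P_{22}-P_{21}P_{11}^{-1}P_{12}\succ0,\qquad \Delta:=(4\Sigma)^{-1}. \tag{4}
$$

By Lemma 2 below, for small $\epsilon$ the system has a unique invariant state, with an integrable QPDF $\mho_\epsilon$. We study its negative volume (half of the indicator introduced in [14])
$$
\mathcal N(\epsilon):=\int_{\mathbb R^n}(\mho_\epsilon(x))_-\,dx,\qquad s_-:=\max(-s,0). \tag{5}
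$$
We write $\ell:=\ln(1/|\epsilon|)$. The letters $C,c$ denote positive constants which may depend on the oscillator, on $\Psi$ and on auxiliary parameters that are held fixed.

## 3. Phase-space dynamics in normalized coordinates

The quantity (5) is unaffected by the change of variables $x=Ty$, where
$$
T:=\begin{bmatrix}P_{11}^{1/2}&0\\P_{21}P_{11}^{-1/2}&\Sigma^{1/2}\end{bmatrix},\qquad TT^T=P. \tag{6}
$$
In the variables $y=(y_1,y_2)$, the nominal invariant QPDF is $g(y):=(2\pi)^{-d}e^{-y^Ty/2}$. Let
$$
\mathsf A:=T^{-1}AT,\qquad E_t:=e^{t\mathsf A},\qquad \Gamma_t:=I_n-E_tE_t^T.
$$
The matrix $\Gamma_t$ is the controllability Gramian of $(\mathsf A,T^{-1}B)$ over $[0,t]$, so it is positive definite and nondecreasing in $t>0$. Hence, for some $\lambda>0$,
$$
\|E_t\|<1,\qquad \|E_t\|\le Ce^{-\lambda t},\qquad t>0. \tag{7}
$$
With a wave vector $w$ we associate a spatial frequency and a momentum shift:
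$$
a_w:=\begin{bmatrix}P_{11}^{1/2}w\\0\end{bmatrix},\qquad b_w:=\begin{bmatrix}0\\\Delta^{1/2}w\end{bmatrix}. \tag{8}
$$
They satisfy $a_w^Tb_w=0$, and both lengths are comparable to $|w|$.

Since $\phi(q)$ is bounded, the reduced dynamics are a bounded perturbation of those of the OQHO. The evolution equation [4, Theorem 1 and Lemma 2] for the quasi-characteristic function (QCF) $\Phi(t,u):=\mathbf Ee^{iu^TT^{-1}X(t)}$ has the following Duhamel form, valid for any initial state:
$$
\begin{aligned}
\Phi(t,u)={}&e^{-u^T\Gamma_tu/2}\,\Phi(0,E_t^Tu)\\
&+2\epsilon\int_0^te^{-u^T\Gamma_su/2}\int\sin(u^TE_sb_w)\,\Phi(t-s,E_s^Tu+a_w)\,\Psi(dw)\,ds.
\end{aligned} \tag{9}
$$
This is the Fourier transform of the integrated equation $\partial_tf=\mathfrak Ff+\epsilon\mathfrak Gf$. The operator $\mathfrak F$ generates the Ornstein–Uhlenbeck semigroup, which is strongly continuous and contractive on $L^1$:
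$$
e^{t\mathfrak F}f=G_t*E_{t*}f,\qquad (E_{t*}f)(y):=f(E_t^{-1}y)/\det E_t, \tag{10}
$$
where $G_t$ is the zero-mean Gaussian density with covariance matrix $\Gamma_t$. The perturbation is the bounded operator on $L^1$ given by
$$
(\mathfrak Gf)(y)=i\int e^{ia_w^Ty}\big(f(y+b_w)-f(y-b_w)\big)\,\Psi(dw). \tag{11}
$$
Its value at $g$ is a real function, which we call the source term:
$$
\sigma(y):=(\mathfrak Gg)(y)=-2g(y)\operatorname{Im}\psi\big(P_{11}^{1/2}y_1+i\Delta^{1/2}y_2\big). \tag{12}
$$
Here, $\psi(\zeta):=\int e^{iw^T\zeta-w^T\Delta w/2}\Psi(dw)$ is a Gaussian smoothing of $\phi$ and is entire on $\mathbb C^d$.

## 4. Weighted norm bounds and the invariant state

For $\xi\in\mathbb R^n$ and $\rho\ge0$, let $\omega_\xi(y):=e^{\xi^Ty-|\xi|^2/2}$ and
$$
\|f\|_{(\rho)}:=\sup_{|\xi|\le\rho}\max\big(\|\omega_\xi f\|_1,\|\omega_\xi f\|_\infty\big),\qquad H(\rho):=\int(1+|b_w|)e^{\rho|b_w|}\,|\Psi|(dw). \tag{13}
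$$
Then $\|g\|_{(\rho)}=1$ and $H(0)<+\infty$. Taking $\xi$ parallel to $y$ gives, for continuous $f$,
$$
|f(y)|\le\|f\|_{(\rho)}\,e^{\rho^2/2-\rho|y|}. \tag{14}
$$

**Lemma 1.** *For all $t,\rho\ge0$ such that $H(\rho)<+\infty$,*
$$
\|e^{t\mathfrak F}\mathfrak Gf\|_{(\rho)}\le Ce^{-\lambda t}(1+\rho)H(\rho)\|f\|_{(\rho)}, \tag{15}
$$
*where $C$ does not depend on $t$, $\rho$ or $f$.* □

*Proof.* For a kernel $G$, put $G^\xi(x):=G(x)e^{\xi^Tx-\xi^T\Gamma_t\xi/2}$. The identity $\omega_\xi(E_ty+x)=\omega_{E_t^T\xi}(y)e^{\xi^Tx-\xi^T\Gamma_t\xi/2}$ implies that
$$
\omega_\xi\,(G*E_{t*}f)=G^\xi*E_{t*}(\omega_{E_t^T\xi}f). \tag{16}
$$
Also, $G_t^\xi=G_t(\cdot-\Gamma_t\xi)$ and $|E_t^T\xi|\le|\xi|$. By Young's inequality, $\|e^{t\mathfrak F}f\|_{(\rho)}\le C\|f\|_{(\rho)}$ for $t\le1$. Since (11) gives $\|\mathfrak Gf\|_{(\rho)}\le2H(\rho)\|f\|_{(\rho)}$, this proves (15) for $t\le1$.

Now let $t\ge1$. Because $a_w^Tb_w=0$,
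$$
e^{t\mathfrak F}\mathfrak Gf=i\int D_w*E_{t*}(e^{ia_w^T\cdot}f)\,\Psi(dw),\qquad D_w:=G_t(\cdot+v)-G_t(\cdot-v),
$$
where $v:=E_tb_w$. Writing the difference as the integral of a derivative, we obtain
$$
D_w^\xi(x)=\int_{-1}^1e^{-s\xi^Tv}\big(v^T\nabla G_t^\xi-v^T\xi\,G_t^\xi\big)(x+sv)\,ds.
$$
Since $\Gamma_1\preccurlyeq\Gamma_t\preccurlyeq I_n$, the $L^1$ and $L^\infty$ norms of $G_t$ and $\nabla G_t$ are bounded uniformly in $t\ge1$. By (7), both norms of $D_w^\xi$ are then at most $C(1+\rho)e^{-\lambda t}|b_w|e^{\rho|b_w|}$. Application of (16) and Young's inequality completes the proof. ∎

Lemma 1 allows us to define
$$
\mathfrak K:=\int_0^{+\infty}e^{t\mathfrak F}\mathfrak G\,dt,\qquad \widetilde f:=\mathfrak Kg. \tag{17}
$$
The norm of $\mathfrak K$ induced by $\|\cdot\|_{(\rho)}$ is at most $C_0(1+\rho)H(\rho)$ for a constant $C_0$. The function $\widetilde f$ is the first-order QPDF correction of [4, Section 6] in the coordinates (6).

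The existence and uniqueness in the next lemma are of a known type (cf. [10]). What we need from it are the remainder bounds with an arbitrary $\rho$.

**Lemma 2.** *For all sufficiently small $|\epsilon|$, the system (3) has a unique invariant state. Its QPDF in the coordinates (6) is*
$$
f_\epsilon=\sum_{j=0}^{+\infty}\epsilon^j\mathfrak K^jg. \tag{18}
$$
*If $\rho\ge0$ is such that $z:=C_0|\epsilon|(1+\rho)H(\rho)\le\frac12$, then*
$$
\|f_\epsilon-g\|_{(\rho)}\le2z,\qquad \|f_\epsilon-g-\epsilon\widetilde f\|_{(\rho)}\le2z^2. \tag{19}
$$
□

*Proof.* The convergence of (18) in $\|\cdot\|_{(0)}$ and the bounds (19) follow by summing geometric series. Since $e^{t\mathfrak F}g=g$, the Dyson expansion reads
$$
e^{t(\mathfrak F+\epsilon\mathfrak G)}g=\sum_{j\ge0}\epsilon^j\int_{t_k\ge0,\ t_1+\dots+t_j\le t}e^{t_1\mathfrak F}\mathfrak G\cdots e^{t_j\mathfrak F}\mathfrak Gg\;dt_1\cdots dt_j.
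$$
Its Fourier transform solves (9). By Gronwall's lemma, it is therefore the QCF of the system started in the nominal invariant state. By (15) with $\rho=0$, the expansion tends to $f_\epsilon$ in $L^1$ as $t\to+\infty$, so these QCFs converge uniformly.

By the quantum Bochner theorem [15], a function $\Phi$ is the QCF of a state if and only if it is continuous, $\Phi(0)=1$, and all matrices $(e^{iu_j^T\Theta u_k}\Phi(u_j-u_k))_{j,k}$ (in the original coordinates) are positive semi-definite. These properties survive uniform limits, so $f_\epsilon$ is the QPDF of a state. As the limit of an orbit, $f_\epsilon$ is fixed by the semigroup, and this state is invariant.

Let $Z$ be the difference of two invariant QCFs. It is bounded and continuous, with $Z(0)=0$. Letting $t\to+\infty$ in (9) gives
$$
\|Z\|_\infty\le C|\epsilon|\,\|Z\|_\infty\Big(1+\sup_u\int_1^{+\infty}|u|e^{-\lambda s-u^T\Gamma_1u/2}\,ds\Big).
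$$
The supremum is finite, and hence $Z=0$ for small $|\epsilon|$. ∎

## 5. Sign changes of the first-order correction

The decay of $\Psi$ will be described by a number $\nu\in[0,+\infty)$ such that
$$
\int e^{s|b_w|^2/2}\,|\Psi|(dw)<+\infty\quad\text{for all }s<\nu. \tag{20}
$$
This always holds with $\nu=0$. We put $\mu:=\nu/(1+\nu)\in[0,1)$.

**Lemma 3.** *Suppose (20) holds. Then, for every $s\in(0,\nu)$,*
$$
(1+\rho)H(\rho)\le Ce^{\rho^2/(2s)},\qquad\rho\ge0. \tag{21}
$$
*Furthermore, for $\mu'=0$ and for every $\mu'\in(0,\mu)$,*
$$
|\widetilde f(y)|+|\sigma(y)|+|\nabla\sigma(y)|\le Ce^{-\mu'|y|^2/2}. \tag{22}
$$
□

*Proof.* The bound (21) follows from $\rho|b_w|\le\rho^2/(2s')+s'|b_w|^2/2$ with $s<s'<\nu$. By (11) and Lemma 1, the norms $\|\cdot\|_{(\rho)}$ of $\widetilde f$, $\sigma$ and $\nabla\sigma$ are at most $C(1+\rho)H(\rho)$. The choice $\rho=0$ gives (22) for $\mu'=0$. For $\mu'=s/(1+s)$, apply (14) and (21) with $\rho=\mu'|y|$. ∎

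The lower bounds will require that the explicit function (12) attains the decay rate in (22):
$$
\sigma_*(r):=\max_{r\le|y|\le2r}|\sigma(y)|\ \ge\ e^{-\mu r^2/2+o(r^2)},\qquad r\to+\infty. \tag{23}
$$
The next lemma shows that both the positive and the negative parts of $\widetilde f$ then attain this rate.

**Lemma 4.** *Suppose (20) holds, and (23) holds as $r\to+\infty$ through an unbounded set. Then there are radii $r'=(1+o(1))r$ such that, along the same set and for both signs,*
$$
\int_{|y|\ge r'}(\pm\widetilde f(y))_-\,dy\ \ge\ e^{-\mu r^2/2+o(r^2)}. \tag{24}
$$
□

*Proof.* Let the maximum in (23) be attained at $y_0$. If $\mu>0$, then (22) forces $|y_0|=(1+o(1))r$. We will compare the integrals of $|\widetilde f|$ and $\widetilde f$ against the window
$$
F(y):=\exp\big(\mu y_0^T(y-y_0)-\tfrac12|y-y_0|^2\big).
$$

*Step 1: the integral of $|\widetilde f|F$ is large.* By (22), $|\nabla\sigma|\le e^{-\mu r^2/2+o(r^2)}$ on the unit ball about $y_0$. Hence, $\sigma$ keeps its sign and satisfies $|\sigma|\ge\sigma_*(r)/2$ on a concentric ball of radius $\tau=e^{-o(r^2)}\le1$. Let $\chi\ge0$ be a fixed smooth bump function, translated and dilated so as to be supported in this ball.

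Integration of $\frac d{dt}\int\chi\,e^{t\mathfrak F}\sigma\,dy$ over $t\ge0$ gives
$$
\int\widetilde f\,\mathfrak F^\dagger\chi\,dy=-\int\sigma\chi\,dy,\qquad \mathfrak F^\dagger\chi=(\mathsf Ay)^T\chi'-\tfrac12\operatorname{Tr}\big((\mathsf A+\mathsf A^T)\chi''\big).
$$
Here, $|\mathfrak F^\dagger\chi|\le Cr\tau^{-2}$ and $|\int\sigma\chi\,dy|\ge c\tau^n\sigma_*(r)$. Since $F\ge e^{-Cr}$ on the ball,
$$
\int|\widetilde f|F\,dy\ \ge\ e^{-\mu r^2/2+o(r^2)}. \tag{25}
$$

*Step 2: the integral of $\widetilde fF$ is much smaller.* Extend $g$ and $g_2:=g*g$ analytically to $\mathbb C^n$. Then
$$
e^{ia_w^Ty}g(y\pm b_w)=e^{-|a_w|^2/2}g(y\pm b_w-ia_w),
$$
and $e^{t\mathfrak F}$ maps $g(\cdot+v)$ to $g(\cdot+E_tv)$ for any $v\in\mathbb C^n$. Therefore,
$$
(\widetilde f*g)(y)=i\int_0^{+\infty}\!\!\int e^{-|a_w|^2/2}\int_{-1}^1(E_tb_w)^T\nabla g_2\big(y+E_t(ub_w-ia_w)\big)\,du\,\Psi(dw)\,dt.
$$
For real $x,v$, we have $|\nabla g_2(x+iv)|\le C(|x|+|v|)e^{(|v|^2-|x|^2)/4}$. For $s>0$, we also have
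$$
\frac{|y+v|^2}4+\frac{s|v|^2}2\ \ge\ \frac{s|y|^2}{2(1+2s)}.
$$
Together with (7), these inequalities yield
$$
|(\widetilde f*g)(y)|\le C(1+|y|)\,e^{-\frac{s|y|^2}{2(1+2s)}}\int(1+|b_w|)^2e^{s|b_w|^2/2-|a_w|^2/4}\,|\Psi|(dw). \tag{26}
$$
Since $|a_w|\ge c|b_w|$, the last integral is finite for some $s$ *strictly greater* than $\nu$. For such an $s$,
$$
\frac s{1+2s}>\frac\nu{1+2\nu}=\frac\mu{1+\mu}.
$$
Completing the square in $F$ and using $\mu^2-\mu(1+\mu)=-\mu$, we obtain
$$
\Big|\int\widetilde fF\,dy\Big|=(2\pi)^de^{\mu^2|y_0|^2/2}\,\big|(\widetilde f*g)((1+\mu)y_0)\big|\le Ce^{-(\mu+c)r^2/2}.
$$
In view of (25) and $2(\pm\widetilde f)_-=|\widetilde f|\mp\widetilde f$, it follows that
$$
\int(\pm\widetilde f)_-F\,dy\ \ge\ e^{-\mu r^2/2+o(r^2)}. \tag{27}
$$

*Step 3: localization.* Fix $\delta\in(0,1)$ and choose $\mu'$ in (22) with $\mu-\mu'\le\delta^2/8$. For $x:=y-y_0$ with $|x|\ge\delta r$,
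$$
|\widetilde f(y)|F(y)\le Ce^{-\mu'|y_0|^2/2+(\mu-\mu')y_0^Tx-|x|^2/2}\le Ce^{-\mu'r^2/2-|x|^2/4}.
$$
This region thus contributes at most $Ce^{-\mu r^2/2-\delta^2r^2/8}$ to (27), which is negligible. In the ball $|x|\le\delta r$, we have $|y|\ge(1-\delta)r$ and, for large $r$, $F\le e^{\delta r^2}$. Hence,
$$
\int_{|y|\ge(1-\delta)r}(\pm\widetilde f)_-\,dy\ \ge\ e^{-\mu r^2/2-\delta r^2+o(r^2)}.
$$
Letting $\delta$ tend to zero sufficiently slowly as $r\to+\infty$ proves (24). ∎

## 6. Power law for the negative volume

We now pass from the first-order correction to the exact invariant state.

**Theorem 1.** *Suppose the OQHO has a Hurwitz matrix $A$, and the Weyl variation (2) satisfies (20) with some $\nu\in[0,+\infty)$. Then, as $\epsilon\to0$,*
$$
\mathcal N(\epsilon)\le|\epsilon|^{1+\nu+o(1)}. \tag{28}
$$
*If (23) also holds, then*
$$
\mathcal N(\epsilon)=|\epsilon|^{1+\nu+o(1)}, \tag{29}
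$$
*and, in particular, the invariant QPDF takes negative values for all sufficiently small $\epsilon\ne0$. If (23) holds only along a sequence of radii, then (29) holds along a sequence $|\epsilon|\to0$, for both signs of $\epsilon$.* □

*Proof.* For $\nu=0$, the bound (28) follows from (19) with $\rho=0$, since $(f_\epsilon)_-\le|f_\epsilon-g|$. For $\nu>0$, fix $s\in(0,\nu)$ and put
$$
\mu':=\frac s{1+s},\qquad r^2:=2(1+s)\ell.
$$
If $\rho\le\mu'r$, then (21) gives $z\le C|\epsilon|^{1-\mu'}\to0$. By (14), (19) and (21),
$$
|f_\epsilon(y)-g(y)|\le C|\epsilon|\,e^{\rho^2/(2\mu')-\rho|y|},\qquad0\le\rho\le\mu'r.
$$
For $|y|\le r$, the choice $\rho=\mu'|y|$ bounds the right-hand side by $Cg(y)e^{(|y|^2-r^2)/(2+2s)}$. Thus, $f_\epsilon>0$ in the ball $|y|\le r-1$ when $\epsilon$ is small. Outside this ball, take $\rho=\mu'r$ and integrate:
$$
\mathcal N(\epsilon)\le|\epsilon|\,e^{-\mu'r^2/2+O(r)}=|\epsilon|^{1+s+o(1)}.
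$$
Since $s<\nu$ is arbitrary, (28) follows.

For the lower bound, fix $\delta>0$ with $(1+\delta)\mu<1$, and now put
$$
r^2:=2(1+\delta)(1+\nu)\ell,\qquad\kappa:=1+(1+\delta)\nu.
$$
With $r'$ from Lemma 4, we integrate over $|y|\ge r'$ the inequality
$$
(f_\epsilon)_-\ \ge\ (\epsilon\widetilde f)_--g-|f_\epsilon-g-\epsilon\widetilde f|. \tag{30}
$$
By (24), the first term contributes at least $|\epsilon|^{\kappa+o(1)}$. The integral of $g$ is $e^{-r^2/2+o(r^2)}=|\epsilon|^{\kappa+\delta+o(1)}$.

For the third term, take $\rho=\mu r$ in (19). Then
$$
z\le|\epsilon|^{1-(1+\delta)\mu+o(1)}\to0,\qquad\rho r-\rho^2/2=(1+\delta)(\nu+\mu)\ell.
$$
The bound on $z$ follows from (21) if $\nu>0$ and from $\rho=0$ if $\nu=0$. Using (14) in the first case and the $L^1$ part of (19) in the second, we bound the integral of the third term by
$$
z^2e^{\rho^2/2-\rho r+o(\ell)}\le|\epsilon|^{\kappa+1-(1+\delta)\mu+o(1)}.
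$$
Both subtracted terms in (30) are therefore negligible, and $\mathcal N(\epsilon)\ge|\epsilon|^{\kappa+o(1)}$. Letting $\delta\to0$ proves (29).

If (23) holds along a sequence of radii, the same argument applies to the corresponding values of $|\epsilon|$ for each $\delta$. A diagonal choice gives the last assertion. ∎

## 7. Classes of potentials obeying the power law

Condition (23) involves only the function (12) and can be checked directly. Parts (a) and (b) below concern the multiextremum landscapes of [4, Section 5] and the weighted class of [4, Section 7], respectively.

**Theorem 2.** *Suppose the OQHO has a Hurwitz matrix $A$, and $\phi$ satisfies (2).*

*(a) Let*
$$
\phi(q)=\sum_{k=1}^K\alpha_k\exp\big(-\tfrac12(q-\gamma_k)^T\Lambda_k^{-1}(q-\gamma_k)\big), \tag{31}
$$
*where $K\ge1$, $\alpha_k\in\mathbb R\setminus\{0\}$, $\gamma_k\in\mathbb R^d$, the real matrices $\Lambda_k$ are positive definite, and the pairs $(\gamma_k,\Lambda_k)$ are distinct. Then (29) holds with*
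$$
\nu=4\min_{1\le k\le K}\lambda_{\min}(\Lambda_k\Sigma). \tag{32}
$$

*(b) For $\theta>0$, consider the class of Hermitian strength functions with $\int|\Psi(w)|^2e^{\theta|w|^2}dw<+\infty$, and put $\nu=4\theta\lambda_{\min}(\Sigma)$. Then (28) holds throughout this class. Moreover, the class contains a function $\Psi_0$ such that, for every $\Psi$ in it, (29) holds for $\Psi+\alpha\Psi_0$ for Lebesgue almost all $\alpha\in\mathbb R$.*

*(c) If $\phi\not\equiv0$ has compact support, then $\mathcal N(\epsilon)=|\epsilon|^{1+o(1)}$.*

*(d) If $\phi$ does not extend to an entire function on $\mathbb C^d$, then $\mathcal N(\epsilon)=|\epsilon|^{1+o(1)}$ along a sequence $|\epsilon|\to0$, for both signs of $\epsilon$.* □

*Proof.* (a) Here, $|\Psi(w)|\le C\sum_ke^{-w^T\Lambda_kw/2}$, and $s\Delta\prec\Lambda_k$ for all $k$ when $s<\nu$. This gives (20). The function $\psi$ in (12) is
$$
\psi(\zeta)=\sum_k\alpha_k'e^{-(\zeta-\gamma_k)^TQ_k(\zeta-\gamma_k)/2},\qquad Q_k:=(\Lambda_k+\Delta)^{-1},\qquad\alpha_k'\ne0.
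$$
The maximum of $v^TQ_kv$ over $k$ and over the ellipsoid $v^T\Delta^{-1}v=1$ is $1/(1+\nu)=1-\mu$.

Given $\delta>0$, choose $v$ on this ellipsoid so that different matrices $Q_k$ give different values of $v^TQ_kv$, and the largest value exceeds $1-\mu-\delta$. This is possible because the first requirement holds on a dense set. Let $Q$ be the matrix giving the largest value. Uniformly in $|q|\le1$,
$$
e^{-r^2v^TQv/2}\psi(q+irv)=e^{-irv^TQq}u_r(q)+o(1),
$$
where
$$
u_r(q):=\sum_{k:\,Q_k=Q}\alpha_k'e^{irv^TQ\gamma_k}e^{-(q-\gamma_k)^TQ(q-\gamma_k)/2}.
$$
The Gaussian functions in this sum have distinct centres and are linearly independent on the unit ball. Hence, $\int_{|q|\le1}|u_r|^2dq\ge c$ uniformly in $r$. Also, $\int_{|q|\le1}e^{-2irv^TQq}u_r^2\,dq\to0$ by the Riemann–Lebesgue lemma.

Since $2(\operatorname{Im}\zeta)^2=|\zeta|^2-\operatorname{Re}\zeta^2$ for $\zeta\in\mathbb C$, for every large $r$ there is a point $q$ of the unit ball with
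$$
|\operatorname{Im}\psi(q+irv)|\ge ce^{(1-\mu-\delta)r^2/2}.
$$
The corresponding $y$ has $|y_1|\le C$ and $|y_2|=r$. By (12), $\sigma_*(r)\ge ce^{-(\mu+\delta)r^2/2}$. As $\delta$ is arbitrary, (23) holds.

(b) Condition (20) follows from $|b_w|^2\le|w|^2/(4\lambda_{\min}(\Sigma))$ and the Cauchy–Schwarz inequality. Let $v$ be a unit eigenvector of $\Sigma$ for its smallest eigenvalue, and put
$$
\Psi_0(w):=i\,v^Tw\,(1+|w|^2)^{-d-1}e^{-\theta|w|^2/2}.
$$
This function belongs to the class. Its source term at $y_r:=(0,rv)$ is
$$
\sigma_0(y_r)=\int\big(g(y_r-b_w)-g(y_r+b_w)\big)\,v^Tw\,(1+|w|^2)^{-d-1}e^{-\theta|w|^2/2}\,dw.
$$
The integrand is nonnegative, because $y_r^Tb_w$ has the sign of $v^Tw$. At the point $w$ with $b_w=y_r/(1+\nu)$, we have $|y_r-b_w|^2+\theta|w|^2=\mu r^2$. Integration over the unit ball about this point gives $\sigma_0(y_r)\ge e^{-\mu r^2/2-Cr}$ for large $r$.

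The values of $\alpha$ for which $|\sigma(y_r)+\alpha\sigma_0(y_r)|<r^{-2}\sigma_0(y_r)$ form an interval of length $2r^{-2}$. By the Borel–Cantelli lemma, almost every $\alpha$ lies in only finitely many of these intervals as $r$ runs through the positive integers. For such $\alpha$, condition (23) holds for $\Psi+\alpha\Psi_0$.

(c) and (d). We take $\nu=\mu=0$. For $\eta\in\mathbb R^d$, define
$$
Z(\eta):=\int w\,e^{-|\eta+\Delta^{1/2}w|^2/2}\,\Psi(dw)=\frac{-i}{(2\pi)^{d/2}}\int e^{iu^T\eta-|u|^2/2}\phi'(\Delta^{1/2}u)\,du. \tag{33}
$$
At $y=(0,\eta)$, we have $g(y)\nabla\psi(i\Delta^{1/2}\eta)=i(2\pi)^{-d}Z(\eta)$. The Cauchy–Riemann equations express $\nabla\psi$ through the gradient of $\operatorname{Im}\psi=-\sigma/(2g)$. Therefore,
$$
|Z(\eta)|\le C\big(|\nabla\sigma(y)|+|y||\sigma(y)|\big).
$$
From (11) and $|b_w|\le|y|+|y\pm b_w|$, the second derivatives of $\sigma$ are bounded by $C(1+|y|)^2$. Also, $\sigma_*(r)\to0$ by dominated convergence. Taylor's formula with the step $\sqrt{\sigma_*(r)}$ now gives, for large $r$,
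$$
|Z(\eta)|\le Cr^2\sqrt{\sigma_*(r)},\qquad r+1\le|\eta|\le2r-1. \tag{34}
$$

If (23) holds along no sequence, then $\sigma_*(r)\le e^{-cr^2}$ for large $r$, so $Z$ has Gaussian decay. Fourier inversion in (33) shows that $\phi'$, and hence $\phi$, extends to an entire function. This proves (d).

In case (c), the function $Z$ is entire of exponential type and is not identically zero. Choose one of its entries and a unit vector $v$ so that $Z_0(t):=Z_j(tv)$ is nonzero at some $t_0$. We apply the two-constants theorem [16] in the disc $|t|<2r$ slit along $I_r:=[4r/3,5r/3]$. It gives
$$
\ln|Z_0(t_0)|\le\varpi_r\ln\max_{I_r}|Z_0|+(1-\varpi_r)Cr,
$$
where $\varpi_r$ is the harmonic measure of the slit at $t_0$. By scaling, $\varpi_r$ has a positive limit. Hence, $\max_{I_r}|Z_0|\ge e^{-Cr}$, and (34) implies (23). ∎

Part (b) says that (29) holds on a prevalent set in the sense of [17]. It also identifies $1+4\theta\lambda_{\min}(\Sigma)$ as the best exponent valid throughout the class with the weight parameter $\theta$.

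## 8. Trigonometric potentials and the deformed exponential function

Now let $\phi$ be a nonconstant trigonometric polynomial, not necessarily periodic. Then $\Psi$ consists of nonzero atoms $\Psi_w$ at the points of a finite symmetric set $\mathcal S$. Condition (20) holds for every $\nu$, so $\mathcal N(\epsilon)$ is smaller than any power of $|\epsilon|$. We will show that it is nevertheless positive.

Let $w_*\in\mathcal S$ maximize $|b_w|$, and write $a:=a_{w_*}$ and $b:=b_{w_*}$. We first select a direction in which this harmonic dominates. The slight deviation from $b$ allows for a singular diffusion matrix $BB^T$.

**Lemma 5.** *For every sufficiently small $\delta>0$, there is $c>0$ such that the unit vector $v$ in the direction of $b-\delta\mathsf Ab$ satisfies*
$$
v^TE_tb\le v^Tb-ct,\qquad v^TE_tb_w\le v^Tb-c,\qquad\|E_1\||b|\le v^Tb-c \tag{35}
$$
*for all $t\in[0,1]$ and $w\in\mathcal S\setminus\{w_*\}$.* □

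*Proof.* Since $\mathsf Ab\ne0$, there is $t_0\in(0,1)$ such that $(\mathsf Ab)^T(E_tb-b)\ge|\mathsf Ab|^2t/2$ on $[0,t_0]$. Also, $b^T(E_tb-b)\le0$ by (7). This gives the first inequality on $[0,t_0]$ for any $\delta>0$.

For $\delta=0$, the first inequality on $[t_0,1]$ and the other two hold with a positive margin. This follows from (7), the inequality $b^Tb_w<|b|^2$ for $w\ne w_*$, and compactness. By continuity, they persist for small $\delta$. ∎

Fix such a vector $v$. The number $\varkappa:=-v^T\mathsf A(b+ia)$ has a positive real part by (35). For small $\epsilon\ne0$, let $\rho$ be the larger root of
$$
|\epsilon|e^{\rho v^Tb}=\rho,\qquad\text{so that}\qquad\rho=(1+o(1))\frac\ell{v^Tb}, \tag{36}
$$
and put $\xi:=\rho v$. We examine the QPDF near $\xi$, relative to the Gaussian density, through the operator
$$
(\mathfrak U_\xi f)(y):=\omega_\xi(\xi+y)f(\xi+y)=g(y)\frac{f(\xi+y)}{g(\xi+y)}.
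$$
The limit involves the deformed exponential function
$$
\mathcal E(x):=\sum_{j=0}^{+\infty}\beta^{j(j-1)/2}\frac{x^j}{j!},\qquad\beta:=e^{-|b|^2}\in(0,1). \tag{37}
$$

**Lemma 6.** *Suppose $\epsilon\to0$ along a sequence on which $\operatorname{sign}(\epsilon)e^{i\rho v^Ta}$ tends to a limit $\vartheta$. Then $\mathfrak U_\xi f_\epsilon$ converges in $L^1$ to*
$$
g(y)\,\mathcal E\big(V(y)e^{b^Ty-|b|^2/2}\big),\qquad V(y):=2\operatorname{Im}\big(\vartheta\Psi_{w_*}e^{ia^Ty}/\varkappa\big). \tag{38}
$$
□

*Proof.* Put $\xi(t):=E_t^T\xi$. From (16), the relation $\xi=\Gamma_t\xi+E_t\xi(t)$ and (11), we obtain
$$
\mathfrak U_\xi e^{t\mathfrak F}=e^{t\mathfrak F}\mathfrak U_{\xi(t)},\qquad\mathfrak U_\xi\mathfrak G=\mathfrak G_\xi\mathfrak U_\xi,
$$
where
$$
(\mathfrak G_\xi f)(y):=i\sum_{w\in\mathcal S}\Psi_we^{ia_w^T(y+\xi)}\big(e^{-\xi^Tb_w}f(y+b_w)-e^{\xi^Tb_w}f(y-b_w)\big).
$$
The operator $\mathfrak U_\xi$ is continuous from $L^1$ to $L^1_{\rm loc}$. Applying it to the Dyson expansion of the identity $f_\epsilon=e^{\mathfrak F+\epsilon\mathfrak G}f_\epsilon$ gives
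$$
\mathfrak U_\xi f_\epsilon=\sum_{j\ge0}\epsilon^j\int_{0<t_1<\dots<t_j<1}e^{t_1\mathfrak F}\mathfrak G_{\xi(t_1)}e^{(t_2-t_1)\mathfrak F}\cdots\mathfrak G_{\xi(t_j)}e^{(1-t_j)\mathfrak F}\,\mathfrak U_{\xi(1)}f_\epsilon\;dt_1\cdots dt_j. \tag{39}
$$
By (19), (35) and (36), the rightmost factor tends to $g$:
$$
\|\mathfrak U_{\xi(1)}f_\epsilon-g\|_1\le\|f_\epsilon-g\|_{(\rho\|E_1\|)}\le C|\epsilon|\rho\,e^{\rho\|E_1\||b|}\to0.
$$

Substitute $t_k=\tau_k/\rho$ in (39). By (35) and (36), the norm of $\rho^{-1}\epsilon\mathfrak G_{\xi(\tau/\rho)}$ on $L^1$ is at most $Ce^{-c\tau}$ for $0\le\tau\le\rho$. Thus, the $j$th integrand is dominated by $C^{j+1}e^{-c(\tau_1+\dots+\tau_j)}$. Its integral over the ordered times is at most $C(C/c)^j/j!$, which is summable in $j$.

For fixed $\tau$, only the two terms with $w=\pm w_*$ which contain $f(y-b)$ survive. Since
$$
\xi(\tau/\rho)^T(b+ia)=\rho v^T(b+ia)-\varkappa\tau+o(1),
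$$
the operator $\rho^{-1}\epsilon\mathfrak G_{\xi(\tau/\rho)}$ converges in norm to
$$
(\mathfrak M_\tau f)(y):=2\operatorname{Im}\big(\vartheta\Psi_{w_*}e^{ia^Ty-\varkappa\tau}\big)f(y-b).
$$
The semigroup factors with times of order $1/\rho$ converge strongly to the identity. The last semigroup factor is a contraction which fixes $g$.

The operators $\mathfrak M_\tau$ commute with one another because $a^Tb=0$, and their integral over $\tau\ge0$ maps $f$ to $Vf(\cdot-b)$. By dominated convergence, (39) tends in $L^1$ to
$$
\sum_{j\ge0}\frac{V(y)^j}{j!}\,g(y-jb),
$$
which equals (38). ∎

It is classical that $\mathcal E$ has infinitely many negative zeros [18]. We need only a change of sign, for which a short argument is included below.

**Theorem 3.** *Suppose the OQHO has a Hurwitz matrix $A$, and $\phi$ is a nonconstant real trigonometric polynomial with the set of wave vectors $\mathcal S$. Then the invariant QPDF takes negative values for all sufficiently small $\epsilon\ne0$, and*
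$$
\lim_{\epsilon\to0}\frac{\ln\mathcal N(\epsilon)}{\ln^2|\epsilon|}=-\frac2{\max_{w\in\mathcal S}w^T\Sigma^{-1}w}. \tag{40}
$$
□

*Proof.* The right-hand side of (40) is $-1/(2|b|^2)$. For the upper bound, put $r:=(\ell-2\ln\ell)/|b|$. Since $H(r)\le Ce^{r|b|}$, Lemma 2 gives $\|f_\epsilon-g\|_{(r)}\to0$.

We apply (14) with the parameter $\min(|y|,r)$. For $|y|\le r$, it gives $|f_\epsilon-g|\le o(1)g$ uniformly, so that $f_\epsilon>0$ there. Consequently,
$$
\mathcal N(\epsilon)\le\int_{|y|\ge r}e^{r^2/2-r|y|}\,dy=e^{-(1+o(1))\ell^2/(2|b|^2)}.
$$

For the lower bound, we first check that $\mathcal E$ takes negative values. Note that $\mathcal E'(x)=\mathcal E(\beta x)$. If $\mathcal E$ were nonnegative on $(-\infty,0]$, it would be nondecreasing there. For $x<0$, we would then have
$$
\mathcal E(\beta x)\ \ge\ \mathcal E(\beta x)-\mathcal E(x)=\int_x^{\beta x}\mathcal E(\beta s)\,ds\ \ge\ (1-\beta)|x|\,\mathcal E(\beta x).
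$$
This would make $\mathcal E$ vanish on a half-line, which is impossible for a nonzero entire function.

The function $V$ is a nonzero sinusoid in $a^Ty$, and $a$, $b$ are nonzero orthogonal vectors. The argument of $\mathcal E$ in (38) therefore takes all real values, and the function (38) is negative on some ball.

Every sequence $\epsilon\to0$ has a subsequence to which Lemma 6 applies. Along it, the integral of $(\mathfrak U_\xi f_\epsilon)_-$ over that ball has a positive limit. Since $f_\epsilon(\xi+y)=e^{-\rho^2/2-\xi^Ty}(\mathfrak U_\xi f_\epsilon)(y)$, we obtain $\mathcal N(\epsilon)\ge e^{-\rho^2/2-C\rho}$ along the subsequence. In view of (36),
$$
\liminf_{\epsilon\to0}\frac{\ln\mathcal N(\epsilon)}{\ell^2}\ \ge\ -\frac1{2(v^Tb)^2}.
$$
Letting $\delta\to0$ in Lemma 5 makes $v^Tb$ tend to $|b|$, which completes the proof. ∎

## 9. Examples of negativity asymptotics

**Example 1.** Consider one mode with $R=\omega I_2$, damped at a rate $\gamma_0>0$ by a thermal bath with the mean occupation number $\bar n\ge0$. This bath is realized by $m=4$ vacuum fields, with one loss channel and one gain channel. In this case,
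$$
A=\begin{bmatrix}-\gamma_0/2&\omega\\-\omega&-\gamma_0/2\end{bmatrix},\qquad BB^T=\gamma_0(\bar n+\tfrac12)I_2,\qquad\Sigma=\bar n+\tfrac12.
$$
For a well $\phi(q)=-e^{-(q-\gamma)^2/(2\Lambda)}$, Theorem 2(a) gives
$$
\mathcal N(\epsilon)=|\epsilon|^{1+2\Lambda(2\bar n+1)+o(1)}.
$$
For a Josephson-type potential $\phi(q)=\cos(wq)$ with $w\ne0$, Theorem 3 gives
$$
\mathcal N(\epsilon)=\exp\Big(-\frac{2\bar n+1+o(1)}{w^2}\ln^2|\epsilon|\Big).
$$
Heating makes the negativity decay faster as $\epsilon\to0$, but no finite temperature produces a threshold. The frequency, the damping rate and the centre of the well do not enter the leading terms. They may affect how small $\epsilon$ has to be.

The same oscillator shows why the variation was taken to depend only on positions. The Weyl quantization of a Gaussian bump which is radial in $(q,p)$ commutes with the thermal state. That state then remains invariant for every $\epsilon$. ▲

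**Example 2.** The one-mode numerical example in [4, Section 8] has a single Gaussian-shaped well, with
$$
P=\begin{bmatrix}2.2207&-0.4635\\-0.4635&0.7241\end{bmatrix},\qquad\Lambda=0.1589.
$$
Then $\Sigma\approx0.6274$, and (32) gives $\nu\approx0.399$. Although the position marginal is nonnegative, the joint invariant QPDF of that system takes negative values for every sufficiently shallow well, and $\ln\mathcal N(\epsilon)/\ln|\epsilon|$ tends to approximately $1.399$. This is an asymptotic statement and does not evaluate $\mathcal N$ at the value $\epsilon=0.03$ used there for illustration. ▲

## 10. Conclusion

For stable OQHOs with linear coupling, we have shown that arbitrarily weak variations of the potential energy from several classes make the exact invariant QPDF change sign. Under the moment assumption (2), the negative volume obeys a power law for Gaussian-shaped landscapes, for nonzero compactly supported potentials, and for almost every strength function in a Gaussian-weighted class. For nonconstant trigonometric potentials, it is positive but smaller than every power of $|\epsilon|$. In each case, the oscillator and its environment enter the leading logarithmic asymptotics only through the matrix $\Sigma$.

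It remains open whether every nonconstant potential of the form (2) produces negativity for all small $\epsilon\ne0$. Other directions are the sign of the invariant QPDF at moderate values of $\epsilon$ and the corresponding question for Weyl variations of the coupling operators.
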